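# Sequential Monte Carlo under geometric drift conditions: sharp worst-case numbers of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley proved $\mathbb L_p$ error bounds for sequential Monte Carlo which are uniform in the number $n$ of intermediate steps. He assumed bounded potentials, common drift and minorization conditions with drift function $V$, normalising constants bounded below, and two moment bounds on the particle system itself. This paper determines what remains when those two moment bounds are removed, for multinomial resampling at every step and $p\ge2$. The worst-case number of particles required is of order $\log n$ for bounded test functions, $\log^2 n$ for powers of $\log V$, and $n^2\log n$ for $V^\alpha$ with $0<\alpha<1/p$. The last lower bound is attained by a tempering sampler with reversible kernels. For bounded test functions, Whiteley's flattening condition can replace the two moment bounds, but not if its constant is allowed to grow with $n$, however slowly.

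## 1 Introduction

Sequential Monte Carlo (SMC) samplers carry $N$ particles from an initial distribution to a target in $n$ steps. Whiteley [1] gave conditions, suited to non-compact spaces, under which the underlying Feynman–Kac (FK) measures forget their initial condition exponentially fast. To deduce a particle error of order $N^{-1/2}$ uniformly in $n$, he added two hypotheses about the particles. These are uniform bounds on the expected particle average of a power of $V$, and on a negative moment of a random normalising factor. We ask how much of his conclusion follows from the conditions on the model alone.

### 1.1 A motivating example

Let $\pi$ have a bounded, positive, unnormalised density $\bar\pi$ with respect to some measure, and let $\pi_\beta$ have density proportional to $\bar\pi^\beta$. Fix $\beta_0\in(0,1)$ and put $\beta(t)=\beta_0+(1-\beta_0)t$. The tempering sampler draws $N$ particles from $\pi_{\beta_0}$. At step $k$ it resamples them with weights $\bar\pi^{(1-\beta_0)/n}$ and moves them with a $\pi_{\beta(k/n)}$-invariant kernel. Write $\pi_n^N$ for the final empirical measure.

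Suppose the kernels share a geometric drift function $V$ with $\pi_{\beta_0}(V)<\infty$. With one particle, $\mathbb E\,\pi^1_n(V)$ is bounded in $n$. Since the weights flatten as $n$ grows, one expects the same for every $N$.

Whiteley proves this for random walk Metropolis kernels. There $V$ is a decreasing function of $\bar\pi$, so weighting can only lower the average of $V$. His appendix shows how special such an alignment is, and ends by suggesting that flatness and drift can take its place.

They cannot, if the bound is to be uniform in $n$. Resampling may allow the descendants of one outlying particle to replace the whole population before their weights reveal anything unusual. From then on weights are compared only within that family, and selection may push it further out.

### 1.2 Summary of results

The assumptions, stated precisely in section 2, are those of [1]:

- (H1) the potentials satisfy $G_{n,k}=\exp(-U_{n,k}/n)\le1$;
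- (H2) the kernels satisfy common drift and minorization conditions;
- (H3) the normalising constants are bounded below.

Put $u_n=\max_k\|U_{n,k}\|_V$. The flattening condition (H4) is $\sup_nu_n<\infty$. Together with (H1) and (H2) it implies (H3).

For $p\ge2$, $a>0$, $0<\alpha<1/p$ and large $n$, the $\mathbb L_p$ error behaves as follows.

| Test functions | Every model satisfying (H1)–(H3) | Some model satisfying (H1)–(H3) |
|---|---|---|
| bounded | error $\to0$ if $N/\log n\to\infty$ | error bounded away from $0$ if $2\le N=O(\log n)$ |
| dominated by $(1+\log V)^a$ | error $O(N^{-1/2})$ if $N\ge C\log^2n$ | error $\ge n^{a/2}$ if $2\le N\le c\log^2n$ |
| dominated by $V^\alpha$ | error $O(N^{-1/2})$ if $N\ge Cn^2\log n$ | error $\ge N^{\alpha n/5}$ if $N_0\le N\le cn^2\log n$ |

The examples in the last two rows also satisfy (H4). The one in the last row is a tempering sampler as in section 1.1, with reversible kernels.

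For bounded test functions, (H1), (H2) and (H4) give the rate $N^{-1/2}$ uniformly in $n$ (Corollary 1). This is best possible in two respects (Corollary 2). Uniform convergence can fail if $u_n$ is unbounded, however slowly it grows. It can also fail for every unbounded increasing function of $V$.

The constants $c$ and $C$ are not matched. The examples are built for the purpose on countable spaces, and those in the first two rows are general FK models rather than tempering samplers. Nothing negative is claimed about the random walk Metropolis application in [1].

### 1.3 Existing work

Time-uniform bounds are classical under strong mixing [2, 3]. On non-compact spaces, Whiteley [4] and Douc, Moulines and Olsson [5] bounded the asymptotic variance, for which $N\to\infty$ first.

Caffarel, Del Moral and de Montella [6] obtained time-uniform $\mathbb L_p$ bounds at some polynomial rate in $N$. Del Moral, Gerber and Jasra [7] reached the rate $N^{-1/2}$ for homogeneous models. Both papers assume that the potential and the Lyapunov function are oppositely ordered outside a compact set, which is essentially the alignment used in [1]. The closest earlier negative result is the divergence example of [6], where the mutation chain is itself unstable. In the examples below the kernels satisfy common geometric drift and minorization conditions.

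Del Moral and Gerber [8] treat models confined by their potentials, and need $N$ of order $\log n$ to control the largest error over $n$ steps. The logarithm found here concerns one test function at the final time. The guarantees for samplers in [9, 10] hold in probability, with a number of Markov moves per step chosen according to the mixing rate.

Several ingredients below are borrowed. The martingale decomposition of the unnormalised measures is standard [2], and Eberle and Marinelli [11] used such measures to obtain finite sample bounds for samplers. The genealogy in the appendix is that of the Wright–Fisher model [13]. Häggström [14] used long paths attached to a central state to build counterexamples for geometrically ergodic chains.

Section 2 gives definitions. Sections 3 and 4 contain the upper bounds. Section 5 proves the first two lower bounds, and section 6 treats tempering.

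## 2 Definitions

For $W\ge1$, write $\|f\|_W=\sup|f|/W$ and $\|\nu\|_W=\sup_{|f|\le W}|\nu(f)|$. The $\mathbb L_p$ norm of a random variable is $\|\cdot\|_p$. Constants $c,C>0$ and $\rho\in(0,1)$ may change between appearances and never depend on $n$, $k$ or $N$.

### 2.1 Feynman–Kac models and assumptions

Fix an initial distribution $\mu$. For each $n$, let $M_{n,1},\dots,M_{n,n}$ be Markov kernels and $G_{n,0},\dots,G_{n,n-1}$ positive functions. The first index is usually suppressed. Define
$$Q_k(x,dy)=G_{k-1}(x)M_k(x,dy),\qquad Q_{k:l}=Q_{k+1}\cdots Q_l,\qquad M_{k:l}=M_{k+1}\cdots M_l,$$
with $Q_{k:k}=M_{k:k}=Id$, and
$$h_k=Q_{k:n}1,\quad \gamma_k=\mu Q_{0:k},\quad Z_k=\gamma_k(1),\quad \eta_k=\frac{\gamma_k}{Z_k},\quad \Phi_{k:l}(\nu)=\frac{\nu Q_{k:l}}{\nu Q_{k:l}1}.$$

**(H1)** $0<G_{n,k}\le1$ for all $n,k$.

**(H2)** There are $V\ge1$ with $\mu(V)<\infty$, $\lambda\in(0,1)$, $b<\infty$ and $d_0\ge1$ such that $M_{n,k}V\le\lambda V+b\,\mathbb I_{\{V\le d_0\}}$ for all $n,k$. For each $d\ge d_0$ there are $\varepsilon_d>0$ and a probability $\nu_d$, with $\nu_d(V)<\infty$ and $\nu_d(V\le d)>0$, such that $M_{n,k}(x,\cdot)\ge\varepsilon_d\nu_d$ for all $n,k$ whenever $V(x)\le d$.

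**(H3)** $\inf_{n,k}\nu(Q_{n,k:n}1)>0$ for each probability $\nu$ with $\nu(V)<\infty$.

**(H4)** $\sup_nu_n<\infty$, where $u_n=\max_k\|U_{n,k}\|_V$ and $U_{n,k}=-n\log G_{n,k}$.

The first three are (A1), (A3) and (A4) of [1], with the potentials divided by their common bound. The fourth is the hypothesis of [1, Lemma 2], which shows that (H1), (H2) and (H4) imply (H3). Under (H1) and (H2),
$$\gamma_k(V)\le\mu M_{0:k}V\le\bar V:=\mu(V)+b/(1-\lambda).\tag{1}$$

Two published results are used. First, let $[g]=\sup_{x,y}|g(x)-g(y)|/(V(x)+V(y))$. Hairer and Mattingly [12] show that a kernel satisfying (H2) strictly contracts a seminorm equivalent to $[\cdot]$. The seminorm and the contraction factor depend only on $V$ and the constants in (H2). Hence
$$[M_{k:l}g]\le C\rho^{l-k}[g].\tag{2}$$
Second, under (H1)–(H3) and for $\alpha\in(0,1]$, [1, Theorem 1] gives, for all probabilities $\nu,\nu'$,
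$$\|\Phi_{k:n}(\nu)-\Phi_{k:n}(\nu')\|_{V^\alpha}\le C\rho^{n-k}\left[\frac{\nu(V^\alpha)}{\nu(h_k)}+\frac{\nu'(V^\alpha)}{\nu'(h_k)}\right].\tag{3}$$

The results are expressed through
$$L_n=\log\big(2+\min(n,u_n)\big),\qquad T_{n,N}=\min\big(n,\;L_n+\sqrt N\big).$$
Thus $L_n\le\log(n+2)$ always, and $L_n$ is bounded under (H4).

### 2.2 Particle systems

The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\mu$. Let $\eta_k^N=N^{-1}\sum_i\delta_{\xi_k^i}$, and let $\mathcal F_k$ be generated by the particles up to time $k$. Given $\mathcal F_{k-1}$, the $\xi^i_k$ are independent with law $\Phi_{k-1:k}(\eta^N_{k-1})$. Put
$$Z_k^N=\prod_{j<k}\eta_j^N(G_j)\le1,\qquad\gamma_k^N=Z_k^N\eta_k^N,\qquad\bar\gamma_k^N=\gamma^N_{k-1}Q_k=Z_k^N\,\Phi_{k-1:k}(\eta_{k-1}^N),$$
with $\bar\gamma_0^N=\mu$ and $\mathcal F_{-1}$ trivial. Let $\Delta_k=\gamma_k^N-\bar\gamma_k^N$.

Given $\mathcal F_{k-1}$, $\Delta_k(g)$ is an average of $N$ independent, identically distributed, centred variables, and $\Delta_k(1)=0$. By induction, $\mathbb E\gamma_k^N=\mathbb E\bar\gamma_k^N=\gamma_k$. For integrable $g_0,\dots,g_n$,
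$$\sum_{k=0}^n\Delta_k(g_k)=\gamma_n^N(g_n)-\mu(g_0)+\sum_{k=1}^n\gamma^N_{k-1}(g_{k-1}-Q_kg_k).\tag{4}$$

## 3 Stability of the normalising constants

The following estimate takes the place of the negative moment hypothesis of [1].

**Theorem 1.** *Assume (H1) and (H2). For each $\delta\in(0,1)$ there are $c,C$ such that for all $n,N\ge1$,*
$$\mathbb P\big(Z_n^N\le Z_n-\delta\big)\le C\exp(-cN/T_{n,N}).$$

The proof is given after two lemmas.

**Lemma 1.** *Assume (H1). Let the functions $g_k$, the constants $c_k$ and the number $\theta$ take values in $[0,1]$. Then for $z>0$,*
$$\mathbb P\left(-\sum_{k=0}^n\Delta_k(g_k)-\theta\sum_{k=0}^n\bar\gamma_k^N(|g_k-c_k|)\ge z\right)\le e^{-\theta Nz}.$$

*Proof.* Given $\mathcal F_{k-1}$, $N\Delta_k(g_k)$ is a sum of $N$ independent centred variables bounded by $1$. Since $Z_k^N\le1$, each has variance at most $\bar\gamma_k^N(|g_k-c_k|)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
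$$\mathbb E\big[e^{-\theta N\Delta_k(g_k)}\mid\mathcal F_{k-1}\big]\le\exp\big(\theta^2N\bar\gamma_k^N(|g_k-c_k|)\big).$$
Apply Markov's inequality to the resulting supermartingale. ∎

Interpret $1-G_j$ as a probability of being killed at time $j$. For an integer $t\ge2$, define the discounted killing probability
$$D_k=\sum_{j=k}^{n-1}(1-1/t)^{j-k}\,Q_{k:j}(1-G_j).$$
Since $Q_{k:j}(1-G_j)=Q_{k:j}1-Q_{k:j+1}1$, we have $0\le D_k\le1-h_k$. The next lemma shows that $D_k$ accounts for nearly all the variation of $h_k$.

**Lemma 2.** *Assume (H1) and (H2), and let $\kappa=\min(n,u_n)$. There are constants $c_k\in[0,1]$ such that*
$$|h_k-c_k|\le eD_k+C\rho^t\kappa V/n,$$
*where $C$ and $\rho$ do not depend on $t$.*

*Proof.* We have $1-G_j\le\min(1,U_j/n)\le\kappa V/n$. Iterating $h_j=M_{j+1}h_{j+1}-(1-G_j)M_{j+1}h_{j+1}$ gives
$$h_l=1-\sum_{j=l}^{n-1}M_{l:j}\big((1-G_j)M_{j+1}h_{j+1}\big).$$
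By (2), $[h_l]\le C\kappa/n$ for every $l$.

Take $l=\min(k+t,n)$ and $c_k=\mu M_{0:l}h_l$. Since $h_k=Q_{k:l}h_l$ and $Q_{k:l}\le M_{k:l}$,
$$0\le M_{k:l}h_l-h_k\le1-Q_{k:l}1\le(1-1/t)^{-(t-1)}D_k\le eD_k.$$
If $l=n$, then $M_{k:l}h_l=1=c_k$. Otherwise $l-k=t$, and (1) and (2) give
$$|M_{k:l}h_l-c_k|\le[M_{k:l}h_l]\,(V+\bar V)\le C\rho^t\kappa V/n.\qquad∎$$

*Proof of Theorem 1.* By (4), $\sum_k\Delta_k(h_k)=Z_n^N-Z_n$. Lemma 1 with $g_k=h_k$, $c_k=0$, $\theta=\delta/(2n+2)$ and $z=\delta/2$ yields
$$\mathbb P(Z_n^N\le Z_n-\delta)\le\exp\big(-\delta^2N/(4n+4)\big).\tag{5}$$

For a second bound, we perturb $h_k$ so that the martingale compensates for its own variance. Let $R_k=1-h_k-D_k\in[0,1]$, so that $R_n=0$. The recursions
$$1-h_{k-1}=1-G_{k-1}+Q_k(1-h_k),\qquad D_{k-1}=1-G_{k-1}+(1-1/t)Q_kD_k$$
give $R_{k-1}-Q_kR_k=Q_kD_k/t$. With $S=\sum_{k=1}^n\bar\gamma_k^N(D_k)$, identity (4) becomes
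$$\sum_k\Delta_k(R_k)=S/t-\mu(R_0).$$

Choose
$$g_k=h_k+\tfrac\delta4D_k=(1-\tfrac\delta4)h_k+\tfrac\delta4(1-R_k)\in[0,1].$$
On the event $\{Z_n^N\le Z_n-\delta\}$,
$$-\sum_k\Delta_k(g_k)=(1-\tfrac\delta4)(Z_n-Z_n^N)+\tfrac\delta4\big(S/t-\mu(R_0)\big)\ge\frac\delta2+\frac{\delta S}{4t}.$$
By Lemma 2 and $e+1/4<3$,
$$\sum_{k=0}^n\bar\gamma_k^N(|g_k-c_k|)\le3+3S+Y,\qquad Y:=\frac{C\rho^t\kappa}{n}\sum_{k=0}^n\bar\gamma_k^N(V),$$
and $\mathbb EY\le C\kappa\rho^t$ by (1).

Set $\theta=\delta/(12t)$, so that the terms in $S$ cancel. On $\{Z_n^N\le Z_n-\delta,\ Y\le1\}$ the random variable in Lemma 1 is then at least $\delta/2-4\theta\ge\delta/3$. Therefore
$$\mathbb P(Z_n^N\le Z_n-\delta)\le\exp\big(-\delta^2N/(36t)\big)+C\kappa\rho^t.$$
Take $t=2+\lceil(L_n+\sqrt N)/\log(1/\rho)\rceil$. Then $\kappa\rho^t\le e^{-\sqrt N}$, so both terms are at most $C\exp(-cN/(L_n+\sqrt N))$. Combining this with (5) completes the proof. ∎

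## 4 $\mathbb L_p$ error bounds for the particle measures

**Theorem 2.** *Assume (H1)–(H3). Let $p\ge2$ and $0<\alpha<1/p$. Let $\phi:[1,\infty)\to[1,\infty)$ be non-decreasing, with $\phi(vw)\le C_\phi\,\phi(v)w^\alpha$ for all $v,w\ge1$. There are $c,C$ such that for all $n,N\ge1$ and $|f|\le\phi(V)$,*
$$\big\|(\eta_{n,n}^N-\eta_{n,n})(f)\big\|_p\le\frac C{\sqrt N}+C\,\phi(N^n)\exp(-cN/T_{n,N}).$$

*Proof.* Let $K=\inf_nZ_{n,n}$, which is positive by (H3). Note that $|f|\le CV^\alpha$, so $|\eta_n(f)|\le C\bar V/K$. Put $f_k=Q_{k:n}(f-\eta_n(f))$. Then $\mu(f_0)=0$ and
$$f_k(x)=h_k(x)\big[\Phi_{k:n}(\delta_x)-\Phi_{k:n}(\eta_k)\big](f).$$
Since $\eta_k(V^\alpha)/\eta_k(h_k)=\gamma_k(V^\alpha)/Z_n\le\bar V/K$, (3) gives $|f_k|\le C\rho^{n-k}V^\alpha$.

The conditional Marcinkiewicz–Zygmund inequality and $(Z_k^N)^p\le Z_k^N$ give
$$\mathbb E|\Delta_k(f_k)|^p\le CN^{-p/2}\gamma_k(|f_k|^p)\le CN^{-p/2}\rho^{p(n-k)}.$$
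By (4), $Z_n^N(\eta_n^N-\eta_n)(f)=\sum_k\Delta_k(f_k)$. With $E=\{Z_n^N<K/2\}$, Minkowski's inequality therefore gives
$$\big\|(\eta_n^N-\eta_n)(f)\,\mathbb I_{E^c}\big\|_p\le CN^{-1/2}.\tag{6}$$

On $E$ a crude estimate is enough. A weighted average of the $V(\xi^i_{k-1})$ is at most $N\eta_{k-1}^N(V)$, so
$$\mathbb E\eta_k^N(V)\le\lambda N\,\mathbb E\eta_{k-1}^N(V)+b.$$
By induction, $\mathbb E\eta_n^N(V)\le\bar VN^n$. Since $\phi(V)\le C_\phi\,\phi(N^n)(1+V/N^n)^\alpha$, Jensen's inequality gives $\|\eta_n^N(f)\|_{1/\alpha}\le C\phi(N^n)$. By Hölder's inequality,
$$\big\|(\eta_n^N-\eta_n)(f)\,\mathbb I_E\big\|_p\le C\phi(N^n)\,\mathbb P(E)^{1/p-\alpha}.$$
Now apply Theorem 1 with $\delta=K/2$. ∎

**Corollary 1.** *Assume (H1)–(H3), and let $p\ge2$, $a>0$ and $0<\alpha<1/p$. Write $\mathcal E=\|(\eta_{n,n}^N-\eta_{n,n})(f)\|_p$. There are $c,C,C_0$ with the following properties.*

1. *If $|f|\le1$, then $\mathcal E\le C(N^{-1/2}+e^{-cN/L_n})$. Under (H4), $\mathcal E\le CN^{-1/2}$ for all $n$ and $N$.*
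2. *If $|f|\le(1+\log V)^a$ and $N\ge C_0\log^2(n+1)$, then $\mathcal E\le CN^{-1/2}$.*
3. *If $|f|\le V^\alpha$ and $N\ge C_0n^2\log(n+1)$, then $\mathcal E\le CN^{-1/2}$.*

*Proof.* Each of the three functions $\phi$ satisfies the condition of Theorem 2. For part 1, use $e^{-cN/T_{n,N}}\le e^{-cN/(2L_n)}+e^{-c\sqrt N/2}$.

For part 2, $C_0\ge4$ gives $T_{n,N}\le2\sqrt N$. Also $\phi(N^n)\le e^{a\sqrt{N/C_0}}(1+\log N)^a$. Take $C_0$ large enough that $a/\sqrt{C_0}\le c/4$.

For part 3, the monotonicity of $N/\log N$ for $N\ge3$ gives $N/(n^2\log N)\ge C_0/(3+2\log C_0)$. For large $C_0$ we get $cN/n\ge2n\log N$, and so $N^{\alpha n}e^{-cN/n}\le N^{-1}$. ∎

## 5 Lower bounds for the particle measures

Both constructions need the probability that one family replaces the population without any selective advantage. The following lemma is proved in the appendix.

**Lemma 3.** *Let $s\ge2$ and $2\le N\le2^s$ be integers, and let $\chi\in(0,1]$. Let $B_0,\dots,B_{7s}\in\{0,\dots,N\}$ be adapted to a filtration $(\mathcal G_j)$. Suppose that, given $\mathcal G_j$, $B_{j+1}$ is binomial with $N$ trials and success probability at least $\chi B_j/N$. Then*
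$$\mathbb P\Big(\min_jB_j\ge1,\ B_{7s}=N\ \Big|\ \mathcal G_0\Big)\ge\frac{B_0}{2N}\,\chi^{7sN}e^{-34N/s}.$$

Fix any sequence with $1\le\kappa_n\le n$. Put $r=6/5$ and $m_n=\lfloor\log_5\kappa_n\rfloor$. Consider the following model, whose kernels and potentials do not depend on $k$.

- The states are a point $o$ and the triples $(n,j,i)$ with $n\ge1$, $j\ge0$ and $i\ge-1$. Call $j$ the level. A positive $i$ is a countdown, and $i=-1$ records that the last step was downward.
- Take $\mu=\delta_o$, $V(o)=1$ and $V(n,j,i)=(3n/\kappa_n)\,r^{j+\max(i,0)}$.
- From $o$, the kernel $M_{n,k}$ moves to $(n,m,7m)$ with probability $p_{n,m}=10^{m_n-m}/(4n)$, for each $m\ge m_n$. Otherwise it stays at $o$.
- From $(n',j,i)$ it returns to $o$ with probability $r^{-j}$. If it does not return and $i\ge1$, it moves to $(n',j,i-1)$. If it does not return and $i\le0$, it moves to $(n',j+1,0)$ with probability $2/5$ and to $(n',j-1,-1)$ with probability $3/5$.
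- $G_{n,k}=1/11$ at the states $(n,j,-1)$, and $G_{n,k}=1$ elsewhere.

**Theorem 3.** *This model satisfies (H1)–(H3), with $\kappa_n/2\le u_n\le\kappa_n$ and $\eta_{n,n}(\{o\})\ge1/2$. There are universal constants $c,C$ such that for $N\ge2$ and $n\ge C\sqrt N$,*
$$\mathbb P\Big(\min_iV(\xi_{n,n}^i)\ge e^{n/100}\Big)\ge c\exp\left(-\frac{CN}{L_n+\sqrt N}\right).\tag{7}$$

The assumptions are verified first.

**Proposition 1.** *The model satisfies (H1)–(H3), $\kappa_n/2\le u_n\le\kappa_n$, and $\gamma_{n,k}(\{o\})\ge1/2$ for all $k\le n$.*

*Proof.* (H1) is clear, and $u_n=\kappa_n(\log11)/3$.

Let $\lambda=\frac25r+\frac35r^{-1}=49/50$. Away from $o$ we have $V\ge3$, and $r^{-1}\le\lambda$, so $M_{n,k}V\le\lambda V$ there. Since $r^8<5$ and $5^{m_n}\le\kappa_n$,
$$M_{n,k}V(o)\le1+\tfrac34\sum_{m\ge m_n}2^{m_n-m}=\tfrac52.$$
Also $\sum_mp_{n,m}\le1/(2n)$, and $M_{n,k}(x,\{o\})\ge1/(2V(x))$ for all $x$. Thus (H2) holds with $d_0=1$, $\nu_d=\delta_o$ and $\varepsilon_d=1/(2d)$.

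The chain stays at $o$ for $n$ steps with probability at least $1/2$. Hence $\gamma_k(\{o\})\ge1/2$ and $h_k(o)\ge1/2$. Considering a first step to $o$ gives $h_k\ge1/(44V)$, which implies (H3). ∎

*Proof of Theorem 3.* Since $\eta_n\ge\gamma_n$, only (7) remains. Fix a universal $A\ge2$ such that
$$m\ge A\sqrt N\quad\Longrightarrow\quad61\,mNr^{-m}\le1/2.\tag{8}$$
This is possible because $N\le m^2/A^2$ and $m^3r^{-m}$ is bounded. Let $m=\max(m_n,\lceil A\sqrt N\rceil)$. Then $N\le2^m$ by (8). If $n\ge C\sqrt N$ with $C$ large, then $28m\le n$.

*Step 1: the whole population leaves $o$.* Let $\tau$ be the first time at which every particle is at $(n,m,0)$, and put $P_*=\mathbb P(\tau\le n/2)$.

Fix $1\le k\le n/4$. Let $B_j$ count the particles at $(n,m,7m-j)$ at time $k+j$. These particles have the largest possible weight, so Lemma 3 applies with $s=m$ and $\chi=1-r^{-m}$. By (8), $\chi^{7mN}\ge1/2$. On $\{\tau\ge k\}$, the event in Lemma 3 forces $\tau=k+7m$. Therefore
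$$\mathbb P(\tau=k+7m)\ge\tfrac14e^{-34N/m}\,\mathbb E\big[B_0/N;\ \tau\ge k\big]\ge\tfrac14e^{-34N/m}\,p_{n,m}\,\mathbb E\big[\eta_{k-1}^N(\{o\});\ \tau\ge k\big].$$
The second inequality uses $\{\tau\ge k\}\in\mathcal F_{k-1}$ and $G_{k-1}(o)=1$.

Since $\eta_{k-1}^N\ge\gamma_{k-1}^N$, the last expectation is at least $\gamma_{k-1}(\{o\})-P_*\ge1/2-P_*$. Either $P_*\ge1/4$, or this expectation is at least $1/4$ and we sum over $k$. In both cases
$$P_*\ge c\,10^{m_n-m}e^{-34N/m}.$$

We have $L_n\le C(1+m_n)$. If $m=m_n$, then $L_n+\sqrt N\le Cm$. Otherwise $m$, $N/m$ and $L_n$ are all at most $C\sqrt N$. In either case $P_*$ is bounded below by an expression of the form in (7).

*Step 2: selection keeps it away.* Restart the system at $\tau$. Compare it with an auxiliary system in which returns to $o$ are suppressed and levels range over $\mathbb Z$. After $s$ steps of the auxiliary system, let $J_s^i$ be the levels and $\omega_s^i$ the normalised weights. Put
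$$W_s=\sum_i\omega_s^i\,r^{-J_s^i},\qquad W_0=r^{-m}.$$

The new weights depend only on the up or down steps, and these are independent of the choice of parents. Hence
$$\mathbb EW_{s+1}=\big(a_Nr^{-1}+(1-a_N)r\big)\,\mathbb EW_s,$$
where $a_N$ is the expected total normalised weight of the particles which stepped up. Explicitly, $a_N=\mathbb E\psi(X_N/N)$, where $\psi(x)=11x/(1+10x)$ and $X_N$ is the sum of the first $N$ terms of an independent Bernoulli$(2/5)$ sequence.

The function $\psi$ is concave and $X_N/N=\mathbb E[X_2/2\mid X_N]$. Therefore
$$a_N\ge a_2=\tfrac4{25}+\tfrac{12}{25}\cdot\tfrac{11}{12}=\tfrac35,$$
and $\mathbb EW_s\le\lambda^sr^{-m}$. Selection has reversed the drift of the walk.

Attach to each birth in the auxiliary system a coin with success probability $\min(1,r^{-j})$, where $j$ is the parent's level. The true system can be coupled to agree with the auxiliary one until the first success. The expected number of successes is at most $N\sum_s\mathbb EW_s\le50Nr^{-m}$.

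Each $\omega_s^i$ is at least $1/(11N)$, so Markov's inequality gives, for every $s$,
$$\mathbb P\big(\max_ir^{-J_s^i}\ge\lambda^s\big)\le11Nr^{-m}.$$
Condition on a value $\tau\le n/2$ and take $s=n-\tau$. By (8), with probability at least $1/2$ every particle at time $n$ has $V\ge\lambda^{-n/2}\ge e^{n/100}$. The probability in (7) is thus at least $P_*/2$. ∎

**Corollary 2.** *Consider the model of Theorem 3.*

1. *For $N\ge2$ and $n\ge C\sqrt N$,*
$$\mathbb P\big(|(\eta_{n,n}^N-\eta_{n,n})(\{o\})|\ge1/2\big)\ge c\,e^{-CN/L_n}.$$
*If $(\kappa_n)$ is unbounded, the supremum of this probability over $n$ is at least $c$ for every $N\ge2$. If $\kappa_n=n$ and $2\le N=O(\log n)$, the probability stays bounded away from $0$ as $n\to\infty$.*
2. *Let $\kappa_n\equiv1$, so that (H4) holds. Let $\phi\ge1$ be non-decreasing and unbounded, with $\phi(v)=O(v)$. For every $N\ge2$, the $\mathbb L_1$ error for $f=\phi(V)$ tends to infinity with $n$. For $\phi(v)=(1+\log v)^a$ there is $c_a>0$ such that this error is at least $n^{a/2}$ when $n$ is large and $2\le N\le c_a\log^2n$.*

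*Proof.* On the event in (7) no particle is at $o$, which gives part 1. For part 2, $\eta_{n,n}(\phi(V))$ is bounded in $n$ by (1) and $Z_n\ge1/2$. On the other hand, (7) gives
$$\mathbb E\,\eta_{n,n}^N(\phi(V))\ge c\,\phi(e^{n/100})\,e^{-C\sqrt N}.$$
For the last assertion, choose $c_a$ with $C\sqrt{c_a}=a/4$. ∎

## 6 Application to tempering

The proof of Theorem 2 allowed the average of $V$ to grow by a factor $N$ at each step. Growth by a power of $N$ per step does occur, even in the setting of section 1.1.

The state space consists of a point $o$ and disjoint finite trees. There is one tree for each triple of integers $(n,N,m)$ with $N\ge2$ and $1\le m\le n/2$. Put $l=\lceil n/2\rceil$ and define the tree $(n,N,m)$ as follows.

- It has a spine $x_0,\dots,x_n$, rooted at $x_0$. For each $l<j\le n$, a branch $z_{j,j},\dots,z_{j,n}$ is attached to $x_{j-1}$. The nodes $x_k$ and $z_{j,k}$ have depth $k$.
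- For $k>l$, set $P(x_{k-1},x_k)=1/N$ and $P(x_{k-1},z_{k,k})=1-1/N$. Every other edge from a parent to a child has $P=1$.
- Set $g(x_k)=N^{-2}$ for $m\le k<l$, $g=1$ on the rest of the spine, and $g=1/N$ on the branches. Let $U=-n\log g$.
- Set $e(x_k)=\max(k-l,0)$ and $e(z_{j,k})=j-1-l$.
- For a node $y$ of depth $k$, with path $x_0=y_0,\dots,y_k=y$ from the root, put $H(y)=\prod_{i=1}^kg(y_{i-1})P(y_{i-1},y_i)$ and
$$V(y)=4nN\cdot4^{n-k}N^{e(y)},\qquad w_0(y)=\epsilon\,8^kH(y)g(y)^{-k},\qquad\epsilon=8^{-n-1}n^{-6}N^{-2m-3}.$$

Set $U(o)=0$ and $V(o)=w_0(o)=1$, and let $w_t=w_0e^{-tU}$ for $t\in[0,1]$.

Given $\beta_0\in(0,1)$, take $\bar\pi=e^{-U/(1-\beta_0)}$ as an unnormalised density with respect to the measure with masses $w_0\bar\pi^{-\beta_0}$. Then $\pi_{\beta(t)}$ has masses proportional to $w_t$, and the $n$-step sampler has potentials $e^{-U/n}$. The target and the tempering path do not depend on the numbers of steps and particles used.

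It remains to define $M_{n,k}$. In each tree $(n,N,m)$ with first index $n$, and for each node $y$ of depth $k$ with parent $x$, set
$$M_{n,k}(x,y)=\chi P(x,y),\qquad M_{n,k}(y,x)=\chi/8,\qquad\chi=1-\frac1{2N}.$$
From every node of every tree, all remaining probability goes to $o$. Finally, set $M_{n,k}(o,y)=w_{k/n}(y)M_{n,k}(y,o)$ for $y\ne o$, and let the remaining probability stay at $o$.

**Theorem 4.** *For any $\beta_0\in(0,1)$, this tempering sampler has irreducible reversible kernels and satisfies (H1)–(H4) with $\mu=\pi_{\beta_0}$. For every $\alpha\in(0,1]$ there are $c>0$, $N_0$ and $n_0$ such that*
$$\mathbb E\,\pi_n^N(V^\alpha)-\pi(V^\alpha)\ge N^{\alpha n/5}\qquad\text{whenever }n\ge n_0\text{ and }N_0\le N\le c\,n^2\log n.$$

Here $\eta_{n,n}=\pi$, by invariance of the kernels. So for $p\ge2$ and $\alpha<1/p$, Corollary 1 shows that the same sampler has $\mathbb L_p$ error $O(N^{-1/2})$ once $N\ge C_0n^2\log(n+1)$. The proof of Theorem 4 follows the verification of the assumptions.

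**Proposition 2.** *Each $M_{n,k}$ is an irreducible Markov kernel, reversible with respect to $\pi_{\beta(k/n)}$, and (H1)–(H4) hold.*

*Proof.* We first show that every node $y$ of depth $k$ satisfies
$$H(y)\,g(y)^{-k}N^{e(y)}\le N^{2m}.\tag{9}$$
The product of the $P$ factors in $H(y)$ is at most $N^{-e(y)}$, which settles the case $g(y)=1$. If $y=x_k$ with $m\le k<l$, the left side of (9) is $N^{-2(k-m)}N^{2k}=N^{2m}$. If $y$ is on a branch, it is at most $N^{-2(l-m)}N^n\le N^{2m}$.

It follows that $w_0(y)V(y)\le\frac12n^{-5}N^{-2}$. A tree has at most $4n^2$ nodes, and $m$ takes at most $n/2$ values. Hence
$$\sum_{y\ne o}w_0(y)V(y)\le\sum_{n,N\ge2}n^{-2}N^{-2}<\tfrac12.$$
The kernels are therefore well defined, with $M_{n,k}(o,o)\ge1/2$ and $M_{n,k}V(o)\le3/2$. Also $\pi_{\beta(t)}(V)\le3/2$ for all $t$.

If $y$ has depth $k$ and parent $x$ in a tree with first index $n$, then
$$w_{k/n}(x)P(x,y)=\epsilon\,8^{k-1}H(x)g(x)P(x,y)=\tfrac18w_{k/n}(y).$$
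This is detailed balance along the edge. For moves involving $o$, detailed balance holds by definition. Every node communicates directly with $o$, which gives irreducibility.

A node $x$ with children has $\sum_yP(x,y)V(y)\le V(x)/2$. A node $y$ with parent $x$ has $V(x)/8\le V(y)/2$. Under a given $M_{n,k}$, no node can move both to its parent and to a child. Thus $M_{n,k}V\le V/2+1\le\frac34V$ away from $o$. Moreover $M_{n,k}(x,o)\ge1/(2V(x))$ for all $x$, so (H2) holds with $d_0=1$ and $\nu_d=\delta_o$.

Finally, $0\le U\le2n\log N\le V$ on the tree $(n,N,m)$. This gives (H1) and (H4), and hence (H3). ∎

*Proof of Theorem 4.* Constants may depend on $\alpha$. Run the sampler with $n$ steps and $2\le N\le n^3$ particles. Let $s=\lfloor\alpha n/70\rfloor$ and $m=7s\le\alpha n/10$. For large $n$ we have $s\ge2$ and $N\le2^s$.

Consider the tree $(n,N,m)$, on which the potential equals $g$. Let $B_k$ count the particles at $x_k$ at time $k$. Then $\mathbb EB_0/N=\mu(\{x_0\})\ge\epsilon/2$. The nodes $x_0,\dots,x_{m-1}$ have weight $1$, and $\chi^N\ge1/2$. By Lemma 3,
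$$\mathbb P(B_m=N)\ge\tfrac14\epsilon\,2^{-m}e^{-34N/s}.$$

Let $E_k$ be the event that at time $k$ all particles are at depth $k$ of this tree, and $B_k\ge1$. Suppose $E_k$ holds, with $m\le k<n$. Each new particle avoids $o$ with probability $\chi$, whatever its parent. Given that it does so, it lands at $x_{k+1}$ with probability $1$ if $k<l$. If $k\ge l$, it lands there with probability
$$\frac1N\cdot\frac{B_k}{B_k+(N-B_k)/N}\ge\frac1{2N}.$$
Hence $\mathbb P(E_{k+1}\mid\mathcal F_k)\ge\frac12(1-e^{-1/2})\ge\frac16$ on $E_k$, and
$$\mathbb P(E_n)\ge\tfrac14\epsilon\,6^{-n}e^{-34N/s}.$$

On $E_n$ some particle is at $x_n$, so $\pi_n^N(V^\alpha)\ge N^{\alpha\lfloor n/2\rfloor-1}$. Inserting the value of $\epsilon$ gives, for large $n$,
$$\log\mathbb E\,\pi_n^N(V^\alpha)\ge\big(\alpha\lfloor n/2\rfloor-2m-4\big)\log N-C\Big(n+\frac Nn\Big)\ge\frac\alpha4\,n\log N-C\Big(n+\frac Nn\Big).$$

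Choose $N_0\ge3$ with $C\le\frac\alpha{50}\log N_0$, and choose $c$ with $Cc\le\frac\alpha{50}$. For large $n$ and $N_0\le N\le cn^2\log n$, we have $N\le n^3$ and $N/\log N\le cn^2$. The right side above is then at least $0.21\,\alpha n\log N$. Since $\pi(V^\alpha)\le3/2$, the result follows. ∎

In particular, the bound on $\mathbb E\,\eta^N_{n,k}(V^\alpha)$ assumed in [1, Theorem 2] does not follow from the conditions on the model, for any $\alpha>0$. Under (H4) this failure comes from rare events: by (6) and Theorem 1, the $\mathbb L_p$ error for $\alpha<1/p$ is $O(N^{-1/2})$ outside an event of probability $Ce^{-c\sqrt N}$. Without (H4), Corollary 2 gives failure with probability bounded away from zero.

## 7 Appendix

*Proof of Lemma 3.* Consider generations of $N$ individuals, each of whom chooses a parent uniformly and independently. Let $A_t$ be the number of ancestors of one whole generation, $t$ generations earlier. This is a non-increasing Markov chain with $A_0=N$.

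*Reduction to the genealogy.* Let $B'$ be the Markov chain with $B'_{j+1}\sim\mathrm{Bin}(N,\chi B_j'/N)$, and put $v_j(i)=\mathbb P(B'_{7s}=N\mid B'_j=i)$. Each $v_j$ is non-decreasing and vanishes at $0$. By backward induction on $j$, the probability in the lemma is at least $v_0(B_0)$.

The chain $B'$ counts marked individuals when each child inherits its parent's mark only if an independent coin of probability $\chi$ succeeds. Everyone is marked at time $7s$ if there is a single ancestor at time $0$, that ancestor is marked, and all the coins succeed. By symmetry,
$$v_0(i)\ge\frac iN\,\chi^{7sN}\,\mathbb P(A_{7s}=1).$$
It remains to prove that $\mathbb P(A_{7s}=1)\ge\frac12e^{-34N/s}$.

*The first $s$ generations.* By the Bonferroni inequalities, for $i\le N$,
$$\mathbb E[A_{t+1}\mid A_t=i]=N\big(1-(1-1/N)^i\big)\le i-\frac{\binom i2}N+\frac{\binom i3}{N^2}\le i-\frac{(i-1)^2}{3N}.$$
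By Jensen's inequality, $y_t=\mathbb EA_t-1$ satisfies $y_{t+1}\le y_t-y_t^2/(3N)$. Thus $1/y_{t+1}\ge1/y_t+1/(3N)$, and $y_s\le3N/s$.

Let $I\ge0$ be the least integer with $2^I\ge6N/s$. Markov's inequality gives $\mathbb P(A_s\le2^I)\ge1/2$. If $I=0$ we are done. Otherwise $2^I<12N/s$, and so $I\le s+2$.

*Halving the number of ancestors.* We claim that for integers $z,\ell\ge1$ and $i\le2z$,
$$\mathbb P(A_{t+2\ell}\le z\mid A_t=i)\ge\big(1-e^{-\ell z/(2N)}\big)^z.\tag{10}$$
We may assume $z<N$. Draw the parents of the ancestral lines one at a time. Call a draw eligible if at least $z/2$ distinct parents have already been drawn in its generation. Given the past, an eligible draw merges two lines with probability at least $z/(2N)$.

If $A_{t+2\ell}>z$, each of the $2\ell$ generations produces more than $z$ distinct parents, and so contains at least $z/2$ eligible draws. Yet fewer than $z$ mergers occur in total. The probability of this is at most $\mathbb P(\mathrm{Bin}(\ell z,z/(2N))<z)$. Splitting the binomial trials into $z$ groups of size $\ell$, and asking for a success in each group, gives (10).

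*Conclusion.* Apply (10) successively for $j=1,\dots,I$, with $z=2^{I-j}$ and $\ell=\lceil s2^{-j}\rceil$. Then $\ell z/(2N)\ge3\cdot4^{-j}$, so the bracket in (10) is at least $4^{-j}$. All the halvings succeed with probability at least
$$\prod_{j=1}^I4^{-j2^{I-j}}\ge16^{-2^I}\ge e^{-34N/s}.$$
The total number of generations used is at most $s+2(s+I)\le5s+4\le7s$. ∎

## References

[1] N. Whiteley. Sequential Monte Carlo samplers: error bounds and insensitivity to initial conditions. *Stoch. Anal. Appl.* 30, 2012. Numbering and remarks refer to arXiv:1103.3970, March 2011.

[2] P. Del Moral. *Feynman–Kac Formulae.* Springer, 2004.

[3] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 2001.

[4] N. Whiteley. Stability properties of some particle filters. *Ann. Appl. Probab.* 23, 2013.

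[5] R. Douc, E. Moulines and J. Olsson. Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* 24, 2014.

[6] M. Caffarel, P. Del Moral and L. de Montella. On the mathematical foundations of Diffusion Monte Carlo. arXiv:2402.04642.

[7] P. Del Moral, M. Gerber and A. Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

[8] P. Del Moral and M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[9] J. Marion, J. Mathews and S. C. Schmidler. Finite-sample complexity of sequential Monte Carlo estimators. *Ann. Statist.* 51, 2023.

[10] Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

[11] A. Eberle and C. Marinelli. Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods. *Probab. Theory Related Fields* 155, 2013.

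[12] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI.* Birkhäuser, 2011.

[13] J. F. C. Kingman. On the genealogy of large populations. *J. Appl. Probab.* 19A, 1982.

[14] O. Häggström. On the central limit theorem for geometrically ergodic Markov chains. *Probab. Theory Related Fields* 132, 2005.
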